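# A CRITERION FOR CONSISTENT ESTIMATION OF THE DISTRIBUTION OF A MOVING MAXIMUM

Claude

*Autonomous unpublished manuscript*

Let $M_m$ be the maximum of an arbitrary known function of $k$ consecutive terms of an i.i.d. sequence of length $m$, and let $n$ terms be observed. For $k=o(n)$ and $n\le m\le n(n/k)^A$, with $A$ constant, we find a necessary and sufficient condition under which permuting the data estimates the distribution function of $M_m$ consistently. The condition says that the maximum is not driven by a pattern of bounded size whose expected number of occurrences in the sample is bounded. If $mk=o(n^2)$, or if the distribution of $M_m$ is asymptotically continuous, then failure of the condition makes every estimator fail within total variation distance $O(1/n)$ of the true distribution. A similar criterion decides whether subsampling estimates a probability of size at least $(k/n)^A$ with vanishing relative error.

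*2020 Mathematics Subject Classification.* Primary 62G32; Secondary 62G09, 60G70.

*Key words and phrases.* Sample maximum, scan statistic, consistent estimation, lower bounds, permutation distribution, subsampling.

## 1. Introduction

Let $X_i$, $i\in\mathbb Z$, be independent random elements of a measurable space $S$ with a common distribution $P$, and let $h:S^k\to\mathbb R$ be a known function. The moving maximum

$$M_m=\max_{1\le i\le m-k+1}Y_i,\qquad Y_i=h(X_i,\dots,X_{i+k-1}),$$

is the sample maximum if $k=1$ and $h(x)=x$. Other choices of $h$ give Erdős–Rényi maxima, scan statistics and the best score of a motif in a random text. We observe $X_1,\dots,X_n$ and ask whether the distribution function (d.f.) $G_P(x)=\mathbb P_P(M_m\le x)$ can be estimated for a horizon $m\ge n$. An estimator $\tilde G_n$ is a d.f. that depends on the sample. It is *consistent at $P$* if $\mathbb E_P\|\tilde G_n-G_P\|\to0$, where $\|\cdot\|$ is the sup-norm.

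For the sample maximum with $m=n$, no estimator is consistent at every $P$ (Beirlant & Devroye [3]; see [12] for a related result on tail probabilities). Novak [13] strengthened this bound and showed that every scale-invariant estimator fails at the uniform distribution. The latter result rests on the two-point inequality

$$\mathbb P_P(\|\tilde G_n-G_P\|\ge s/2)+\mathbb P_Q(\|\tilde G_n-G_Q\|\ge s/2)\ \ge\ (1-d_{TV}(P,Q))^n,\qquad s=\|G_P-G_Q\|, \tag{1}$$

where $d_{TV}$ is the total variation distance (see [13], inequality (11)). It is applied to two uniform distributions, one obtained from the other by deleting a set of probability of order $1/n$.

By (1), estimation is impossible near $P$ whenever a perturbation of size $O(1/n)$ moves $G_P$. It is natural to ask whether there is any other obstruction, and which estimator works when there is none. Two-point bounds in the Hellinger distance are known to be attainable for linear functionals on convex models [4], but $G_P$ is a polynomial of degree $m$ in $P$.

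The known positive results concern special cases. Subsampling applies to any statistic based on $o(n)$ observations [14]. Resampling of maxima with a reduced resample size works when a limit law exists [2]. For moving sums, Hušková & Slabý [9] obtain the limit of the permutation distribution under conditions on the moments and the window. The power of the permutation scan test is studied in [16] for binary data and in [1] for exponential families. Huang, Lam & Liu [8] determine the effect of truncating the summands on large deviation probabilities of i.i.d. sums, and derive heuristic sample size requirements. We do not know of a necessary and sufficient condition for a general $h$.

In this paper we give such a condition for the permutation estimator, for all windows $k=o(n)$ and all horizons with $m/n$ bounded by a power of $n/k$. We then show that (1) is the only obstruction to consistency, provided that $mk=o(n^2)$ or $G_P$ is asymptotically continuous. No monotonicity, smoothness, moment or domain of attraction assumption is made.

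## 2. Results

Unless stated otherwise, $S,P,h,k$ and $m$ may depend on $n$, and limits are taken as $n\to\infty$. All sets and functions are measurable. We assume that, for some constant $A$,

$$k=o(n),\qquad n\le m\le n(n/k)^A. \tag{2}$$

Let $\Pi_n(x)$ be the proportion of the $n!$ orderings of the sample for which $M_n\le x$. The *permutation estimator* is

$$\hat G_n=\Pi_n^{\,m/n}.$$

It has no tuning parameter.

A *rare pattern* is a family $R=(R_1,\dots,R_d)$ of symmetric sets $R_j\subset S^j$ such that

$$P^j(R_j)=O(n^{-j})\qquad(1\le j\le d).$$

The sets may depend on $n$, but $d$ is fixed. A string *contains* $R$ if, for some $j$, some $j$ of its entries, at distinct but not necessarily adjacent positions, form an element of $R_j$. Thus the expected number of occurrences of a rare pattern in the whole sample is bounded.

Call the $i$-th window *tainted* if its neighbourhood $(X_{i-k},\dots,X_{i+2k-1})$ contains $R$. Let $M_m^R$ be the maximum of $Y_i$ over the untainted windows with $1\le i\le m-k+1$, where $\max\emptyset=-\infty$. Put $G_P^R(x)=\mathbb P_P(M_m^R\le x)$.

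**Theorem 1.** *Assume (2). The estimator $\hat G_n$ is consistent at $P$ if and only if*

$$\|G_P^R-G_P\|\to0\quad\text{for every rare pattern }R. \tag{3}$$

The probability that $R_j$ taints at least one window is $O(mk^{j-1}n^{-j})$. Hence only the orders $j\le A+1$ matter in (3), and only $j=1$ matters if $mk=o(n^2)$.

We now compare $\hat G_n$ with all other estimators, including those tailored to $P$. Call $Q=Q_n$ *adjacent* to $P$ if $d_{TV}(P,Q)=O(1/n)$. Call $Q$ a *trimming* of $P$ if $Q=P(\,\cdot\mid S\setminus T)$ with $P(T)=O(1/n)$. The set $T$ may be empty.

**Theorem 2.** *Assume (2).*

*(a) If $mk=o(n^2)$, then the following are equivalent:*

- *(i) some estimator is consistent at every trimming of $P$;*
- *(ii) $\|G_Q-G_P\|\to0$ for every trimming $Q$ of $P$;*
- *(iii) $\hat G_n$ is consistent at $P$.*

*(b) If $mk=o(n^2)$, or if the largest jump of $G_P$ tends to zero, then the following are equivalent:*

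- *(i) some estimator is consistent at every $Q$ adjacent to $P$;*
- *(ii) $\|G_Q-G_P\|\to0$ for every $Q$ adjacent to $P$;*
- *(iii) $\hat G_n$ is consistent at every $Q$ adjacent to $P$.*

Theorem 2 is a converse to (1). Part (a) shows that, in its range, the deletion of a small set used in [13] accounts for every failure.

The next theorem concerns distributions that do not depend on $n$, as in [3] and [13].

**Theorem 3.** *Let $S,h$ and $k$ be fixed, and let $m=n$. Let $\mathcal P$ be a class of distributions such that $P(\,\cdot\mid S\setminus T)\in\mathcal P$ whenever $P\in\mathcal P$ and $P(T)\le1/2$. Then either $\hat G_n$ is consistent at every $P\in\mathcal P$, or there is $c>0$ such that every estimator $\tilde G_n$ satisfies*

$$\limsup_{n\to\infty}\mathbb E_Q\|\tilde G_n-G_Q\|\ge c\quad\text{for some }Q\in\mathcal P .$$

The hypothesis holds for classes defined by finiteness of moments, by the existence of a density, or by a set that must carry the distribution. For the sample maximum, $\Pi_n$ is the d.f. of a point mass. So Theorem 3 recovers the impossibility results of [3] and Theorem 1 of [13], apart from the values of the constants.

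The same mechanism governs the far tail of an arbitrary statistic of $k$ observations. For $B\subset S^k$, let $U_n$ be the proportion of the ordered $k$-tuples of distinct indices for which the corresponding observations form an element of $B$. This is the subsampling estimator of $p=P^k(B)$. The classical bound $\operatorname{Var}U_n\le pk/n$ gives $U_n/p\to1$ only when $p\gg k/n$.

**Theorem 4.** *Let $k=o(n)$ and $p\ge(k/n)^A$ for a constant $A$. Then $U_n/p\to1$ in probability if and only if*

$$\mathbb P\big((X_1,\dots,X_k)\text{ contains }R\ \big|\ (X_1,\dots,X_k)\in B\big)\to0\quad\text{for every rare pattern }R. \tag{4}$$

*If (4) fails, then $\limsup Q^k(B)/p>1$ for some $Q$ adjacent to $P$. If some estimator $\tilde p_n$ satisfies $\tilde p_n/Q^k(B)\to1$ in probability under every $Q$ adjacent to $P$, then so does $U_n$.*

The criterion is often easy to check. If every point of $S$ has probability much larger than $1/n$, then every rare pattern is eventually empty. This gives the following statement about shuffling a text.

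**Corollary 5.** *Let $S$ be finite and $n\min_{u\in S}P\{u\}\to\infty$. Then $\hat G_n$ is consistent at $P$ for every $h$ and all $k,m$ obeying (2).*

The next corollary fails for $k=1$ and every continuous $P$.

**Corollary 6.** *Let $P$ be a fixed distribution on $\mathbb R$ whose support is bounded above, and let $h=x_1+\dots+x_k$. If $2\le k=o(n)$ and $n\le m=O(n)$, then $\hat G_n$ is consistent at $P$.*

Three examples show why the restrictions above are present.

*Example 1: patterns of all orders are needed.* Let $P$ be uniform on $[0;1]$, let $k\ge2$ be fixed, and put $h=\min x_i-\max x_i$. We show in Section 3 that, within the range (2), $\hat G_n$ is consistent if and only if $m=o(n^k)$. For $m=n^k$, patterns of orders below $k$ do not affect $G_P$. Taking $k=2$ and $m=n^2$, we see that (ii) does not imply (iii) in Theorem 2(a) once $mk$ is of order $n^2$.

*Example 2: $A$ cannot tend to infinity in Theorem 1.* Let $k\to\infty$ arbitrarily slowly. Take $S=\{0,1\}$, $P\{1\}=k/(2n)$, $h=x_1\cdots x_k$ and $m=\lfloor(2n/k)^k\rfloor$. Rare patterns are eventually empty, so (3) holds. With probability tending to one, the sample has fewer than $k$ ones, and then $\hat G_n(0)=1$. However, $G_P(0)\to e^{-1}$ by the Poisson approximation for long runs.

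*Example 3: the condition on jumps cannot be dropped in Theorem 2(b).* Let $P$ be uniform on $n^2$ points, $k=2$, $h=\mathbb I\{x_1=x_2\}$ and $m=n^3$. Under every distribution on $S$ we have $M_m=1$ with probability tending to one, so a constant estimator is consistent. Yet with probability tending to $e^{-1/2}$ the sample has no ties, and then $\hat G_n(0)=1$.

## 3. Proofs

The main tool is Lemma 7. It says that, outside a very unlikely set, $o(n)$ observations can influence a bounded symmetric function of the sample only through a rare pattern. Its proof combines Hoeffding's decomposition [6] with the stopping-time argument of Hoffmann-Jørgensen [7] and an induction on the degree, in the spirit of Vu [15]. The idea that sensitivity is caused by substructures of bounded size is familiar from the theory of sharp thresholds [5, 10]. Lemma 9 is the usual blocks method [11], and the averaging in the proof of Theorem 3 follows [3, 13].

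We omit the subscript $P$ when no confusion can arise. Inequalities are asserted for all large $n$. A pattern or a distribution constructed along a subsequence is extended to the other $n$ by the empty pattern or by $P$, respectively.

**Lemma 7.** *Let $\ell\le r=o(n)$, $\sigma=r/n$ and $n/2\le N\le n$. Let $\varphi:S^N\to[-1;1]$ be symmetric, and put $\varphi_t=\mathbb E(\varphi(X_1,\dots,X_N)\mid X_1,\dots,X_t)$. For every fixed $\varepsilon\in(0;1]$ and integer $K\ge1$ there is a rare pattern $R$ with the following property. If no string in $W\subset S^\ell$ contains $R$, then*

$$\mathbb P\big((X_1,\dots,X_\ell)\in W,\ |\varphi_r-\varphi_0|>\varepsilon\big)\le C\big(\sigma P^\ell(W)+\sigma^K\big), \tag{5}$$

*where $C$ depends only on $\varepsilon$ and $K$.*

**Proof of Lemma 7.** *Step 1: a vector-valued martingale.* Call a bounded symmetric function on $S^j$ canonical if its $P$-integral over one argument vanishes identically. Let $\mathcal V_d$ be the space of vectors $w=(w_0,\dots,w_d)$, where $w_0\in\mathbb R$ and $w_j$ is canonical on $S^j$. Equip it with the Hilbert seminorm

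$$|w|^2=\sum_{j=0}^d n^j\int w_j^2\,dP^j .$$

For $u\in S$ define

$$a(u)w=(w_1(u),\,w_2(u,\cdot),\dots,w_d(u,\cdot),\,0).$$

The operators $a(u)$ commute and map $\mathcal V_d$ into $\mathcal V_{d-1}\subset\mathcal V_d$. They satisfy

$$\int a(u)w\,P(du)=0,\qquad \int|a(u)w|^2P(du)\le|w|^2/n. \tag{6}$$

Put $a(X_I)=\prod_{s\in I}a(X_s)$ and

$$V_tw=\prod_{s\le t}(1+a(X_s))\,w=\sum_{I\subset\{1,\dots,t\}}a(X_I)w .$$

Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$. By (6), $V_tw$ is a martingale and $\mathbb E(|V_{t+1}w|^2\mid\mathcal F_t)\le(1+1/n)|V_tw|^2$. Since $(1+1/n)^r-1\le2\sigma$, Doob's inequality gives, for every stopping time $\tau\le r$,

$$\mathbb P\Big(\max_{\tau\le t\le r}|V_tw-V_\tau w|>\eta\ \Big|\ \mathcal F_\tau\Big)\le2\sigma|V_\tau w|^2/\eta^2. \tag{7}$$

*Step 2: large deviations.* We claim that for all $d,K,L$ and $\varepsilon\in(0;1]$ there are $\delta>0$ and $C$, depending only on these parameters, such that

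$$\mathbb P\Big(\max_{t\le\ell}|V_tw-w|>\varepsilon,\ \Lambda\Big)\le C|w|^2\sigma^K \tag{8}$$

whenever $w\in\mathcal V_d$, $|w|\le L$ and $\ell\le r$. Here $\Lambda$ is the event that $|a(X_I)w|\le\delta$ for all nonempty $I\subset\{1,\dots,\ell\}$.

We use induction on $d$. For $d=0$ we have $V_tw=w$. Let $d\ge1$ and put $\eta=\varepsilon/(2K)$. Choose $\delta\le\eta/2$ so that (8) holds with $d-1,\ 1,\ \eta/2$ in place of $d,\ L,\ \varepsilon$.

The $t$-th jump of the martingale is $\Delta_t=V_{t-1}w'$, where $w'=a(X_t)w\in\mathcal V_{d-1}$. On $\Lambda$ we have $|w'|\le\delta$, and $|a(X_I)w'|\le\delta$ for all nonempty $I\subset\{1,\dots,t-1\}$. Hence on $\Lambda$ the inequality $|\Delta_t|>\eta$ implies $|V_{t-1}w'-w'|>\eta/2$. Conditioning on $X_t$ and using the induction hypothesis and (6), we get

$$\sum_{t\le\ell}\mathbb P(|\Delta_t|>\eta,\ \Lambda)\le C\sigma^K\sum_{t\le\ell}\mathbb E|a(X_t)w|^2\le C|w|^2\sigma^K .$$

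It remains to treat paths whose jumps up to time $\ell$ are all at most $\eta$. Put $\tau_0=0$, and let $\tau_i$ be the first $t>\tau_{i-1}$ with $|V_tw-V_{\tau_{i-1}}w|>\eta$. On such a path, $|V_tw-w|\le2i\eta$ for $t\le\min(\tau_i,\ell)$. So a deviation larger than $\varepsilon=2K\eta$ forces $\tau_K\le\ell$ and $|V_{\tau_i}w|\le L+1$ for $i\le K$. Applying (7) successively, we bound the probability of these two requirements by

$$\frac{2\sigma|w|^2}{\eta^2}\Big(\frac{2\sigma(L+1)^2}{\eta^2}\Big)^{K-1}.$$

This proves (8).

*Step 3: conclusion.* Hoeffding's decomposition gives $v_0=\varphi_0$ and canonical functions $v_j$ such that

$$\varphi_t=\sum_{I\subset\{1,\dots,t\}}v_{|I|}(X_I),\qquad\sum_j\binom Nj\int v_j^2\,dP^j\le1 .$$

Since $\binom rj/\binom Nj\le(2\sigma)^j$, the part of $\varphi_r$ with $|I|>K$ has second moment at most $(2\sigma)^{K+1}$. It therefore exceeds $\varepsilon/3$ in absolute value with probability $O(\sigma^K)$.

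The remaining part of $\varphi_r-\varphi_0$ is the zeroth component of $V_rv-v$, where $v=(v_0,\dots,v_K)$. Note that $|v|^2\le(2K)^K$. Take $\delta$ from (8) with $d=K$, $L=(2K)^{K/2}$ and $\varepsilon/3$ in place of $\varepsilon$. Define

$$R_j=\{u\in S^j:\ |a(u_1)\cdots a(u_j)v|>\delta\}\qquad(1\le j\le K).$$

By (6), $P^j(R_j)\le|v|^2\delta^{-2}n^{-j}$, so $R$ is a rare pattern.

On the event $\{(X_1,\dots,X_\ell)\in W\}$, (8) gives $|V_\ell v-v|\le\varepsilon/3$ outside a set of probability $O(\sigma^K)$. When this inequality holds, (7) gives $|V_rv-V_\ell v|\le\varepsilon/3$ outside a set of conditional probability $O(\sigma)$ given $\mathcal F_\ell$. The three estimates together yield (5). □

**Lemma 8.** *Let $R$ be a rare pattern and $r=o(n)$.*

*(a) Consider a string of $N$ consecutive variables $X_i$, where $n\le N\le2n$. Let $\Gamma$ be the event that it does not contain $R$. Let $\Gamma_J$ be the same event for the string with a given set $J$ of $r$ positions removed. Then $\liminf\mathbb P(\Gamma)>0$, and $\mathbb P(\Gamma_J\setminus\Gamma)=O(r/n)$ uniformly in $J$.*

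*(b) Suppose that $B\subset S^r$, $P^r(B)>0$, and the strings in $B$ that contain $R$ have probability at least $cP^r(B)$, where $c>0$ is fixed. Then $\liminf Q^r(B)/P^r(B)>1$ for some $Q$ adjacent to $P$.*

**Proof of Lemma 8.** (a) The expected number of occurrences of $R$ in a string of length $2N$ is bounded. So there is a constant $L$ such that, with probability at least $1/2$, all occurrences involve at most $L$ positions in total. A uniformly chosen half of the positions avoids these with probability at least $3^{-L}$. Hence $\mathbb P(\Gamma)\ge3^{-L}/2$.

The expected number of occurrences that meet $J$ is at most $\sum_jrN^{j-1}P^j(R_j)=O(r/n)$.

(b) For $u\in S^j$ put $g_j(u)=\sum_{|I|=j}\mathbb P((X_1,\dots,X_r)\in B\mid X_I=u)$. By the union bound, $\int_{R_j}g_j\,dP^j\ge cP^r(B)/d$ for some $j\le d$. Therefore $g_j(u)\ge c'n^jP^r(B)$ for some $u$, where $c'>0$ is a constant. Put

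$$Q=(1-j/n)P+n^{-1}(\delta_{u_1}+\dots+\delta_{u_j}).$$

In the expansion of $Q^r$, keep the term with no atoms and the terms that use $u_1,\dots,u_j$ once each, in this order. This gives

$$Q^r(B)\ge(1-j/n)^r\big(P^r(B)+n^{-j}g_j(u)\big)\ge(1+c'-o(1))P^r(B).\qquad□$$

From now on put $r=k\lceil\sqrt{n/k}\,\rceil$ and $\sigma=r/n$. Then $k/r\to0$ and $\sigma\le2\sqrt{k/n}$. For $D\subset S^l$ with $l\le3k$, let $E_N(D)$ be the event that some $l$ consecutive terms of $X_1,\dots,X_N$ form an element of $D$.

**Lemma 9.** *Let $N\ge n$, $\nu=\lfloor N/r\rfloor$ and $b=\mathbb P(E_r(D))$. Let $B_1,\dots,B_\nu$ be the copies of $E_r(D)$ on consecutive disjoint blocks of length $r$. Then, uniformly in $D$ and $P$,*

$$\mathbb P\Big(E_N(D)\setminus\bigcup_iB_i\Big)=o(\min(1,\nu b)),\qquad \mathbb P(E_N(D))=1-e^{-Nb/r}+o(\min(1,\nu b)).$$

*If $b\le1/2$, then*

$$\mathbb P(E_{6k}(D))\le24\,bk/r. \tag{9}$$

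**Proof of Lemma 9.** Put $q=\mathbb P(E_{6k}(D))$. A block contains $\lfloor r/6k\rfloor$ disjoint segments of length $6k$, so $(1-q)^{\lfloor r/6k\rfloor}\ge1-b$. This gives (9).

We may assume that $\nu b$ either tends to infinity or is bounded. In the first case $\mathbb P(\bigcup B_i)\to1$, and the assertions are clear. In the second case $b\to0$. An occurrence of $D$ that lies in no complete block either crosses one of $\nu$ boundaries or lies in the remainder. This has probability at most $\nu q+b=o(\nu b)$. Finally, $\mathbb P(\bigcup B_i)=1-(1-b)^\nu$. □

Fix a level $x=x_n$. Put $D=\{h>x\}\subset S^k$. Let $D^R\subset S^{3k}$ consist of the strings that do not contain $R$ and whose middle third lies in $D$. Write

$$B=E_r(D),\quad B^R=E_r(D^R),\quad b=\mathbb P(B),\quad b^R=\mathbb P(B^R),\quad\lambda=mb/r,\quad\lambda^R=mb^R/r .$$

Then $B^R\subset B$. By Lemma 9, uniformly in $x$, $P$ and $R$,

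$$G_P(x)=e^{-\lambda}+o(1),\qquad G_P^R(x)=e^{-\lambda^R}+o(1). \tag{10}$$

**Proof of Theorem 1.** *Sufficiency.* Assume (3). It is enough to prove that $\mathbb E|\hat G_n(x)-G_P(x)|\to0$ for every sequence $x=x_n$. Indeed, this gives convergence uniformly in $x$, and hence for left limits too. Monotonicity and a finite grid of quantiles of $G_P$ then give convergence in the sup-norm. We may assume that $\lambda$ and $m/n$ have limits, possibly infinite. Put $\nu=\lfloor n/r\rfloor$.

Let $\varphi$ and $\varepsilon$ be as in Lemma 7. Apply that lemma with $\ell=2k$ and $K>2A+2$ to obtain a pattern $R$. Let $W\subset S^{2k}$ be the set of strings that have a window in $D$ and do not contain $R$. Let $B^\circ$ be the event that

$$(X_{(i-1)k+1},\dots,X_{(i+1)k})\in W\quad\text{for some }1\le i<r/k,$$

and put $b^\circ=\mathbb P(B^\circ)$. Every window lies in one of these segments, and such a segment lies in the neighbourhood of the window. Hence $B^R\subset B^\circ\subset B$. We claim that

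$$\mathbb P(B^\circ,\ |\varphi_r-\varphi_0|>\varepsilon)=o(b^\circ)+o(r/m). \tag{11}$$

If $b^\circ>1/2$, this follows from $\operatorname{Var}\varphi_r\le2\sigma$. Otherwise $(r/k)P^{2k}(W)=O(b^\circ)$, as in the proof of (9). By symmetry, (5) applies to each segment. Summing over the segments, we bound the left side of (11) by $O(\sigma b^\circ)+O(\sigma^Kr/k)$. By (2), $\sigma^Km/k\to0$, and (11) follows.

We also use the inequality $|y^c-z^c|\le c|y-z|$ for $y,z\in[0;1]$ and $c\ge1$.

*Case 1: $\lambda\to0$.* By Lemma 9, $\mathbb E(1-\hat G_n(x))\le(m/n)\,\mathbb P(M_n>x)=O(\lambda)\to0$. Also $G_P(x)\to1$.

*Case 2: $\lambda$ has a finite positive limit.* By (3) and (10), $b^R/b\to1$ for every rare pattern. So (11) gives $\mathbb P(|\varphi_r-\varphi_0|>\varepsilon\mid B)\to0$ for each $\varepsilon$. Therefore $\mathbb E(\varphi\mid B)-\mathbb E\varphi\to0$ for every sequence of symmetric functions $\varphi$ of $N\in[n/2;n]$ variables with $|\varphi|\le1$.

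Now let $\varphi$ be such a function of $n$ variables. Averaging it over the first $s$ blocks, conditionally on $B_1\cap\dots\cap B_s$, produces a symmetric function of the other $n-sr$ variables. By induction on $s$,

$$e_s:=\mathbb E(\varphi\mid B_1\cap\dots\cap B_s)-\mathbb E\varphi\to0\qquad\text{for each fixed }s.$$

Take $\varphi=\operatorname{sign}(\Pi_n(x)-(1-b)^\nu)$. By symmetry, $\mathbb E\varphi\Pi_n(x)=\mathbb E(\varphi;M_n\le x)$. Lemma 9 and inclusion–exclusion give

$$\mathbb E|\Pi_n(x)-(1-b)^\nu|=\mathbb E\varphi\Big(\prod_{i\le\nu}(1-\mathbb I_{B_i})-(1-b)^\nu\Big)+o(\nu b)=\sum_{s=1}^\nu\binom\nu s(-b)^se_s+o(\nu b).$$

Here $|e_s|\le2$, and $\nu b=O(n/m)$ is bounded. By dominated convergence the right side is $o(n/m)$. Raising to the power $m/n$, we get $\mathbb E|\hat G_n(x)-e^{-\lambda}|\to0$.

*Case 3: $\lambda\to\infty$.* Here $G_P(x)\to0$. If $m=O(n)$, then $\mathbb E\hat G_n(x)\le\mathbb P(M_n\le x)\to0$ by Lemma 9.

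Suppose that $m/n\to\infty$. Fix $L>0$ and put $\varphi=\mathbb I\{1-\Pi_n(x)\le Ln/m\}$. Since $\hat G_n(x)\le e^{-L}$ when $\varphi=0$, it suffices to show that $\mathbb E\varphi\to0$. Assume instead that $\mathbb E\varphi\ge2\varepsilon$ along a subsequence.

By (3) and (10), $\lambda^R\to\infty$ for the pattern $R$ associated with $\varphi$ and $\varepsilon$. By (11), the event $B'=B^\circ\cap\{\varphi_r\ge\varepsilon\}$ then satisfies $m\mathbb P(B')/r\to\infty$. So we can choose $t\in(0;1]$ such that $g=t\,\mathbb I_{B'}$ obeys

$$\nu\,\mathbb Eg=\gamma:=2Ln/(\varepsilon m).$$

Let $g_i$ be the copy of $g$ on the $i$-th block. We have

$$\mathbb I\{M_n>x\}\ge1-\prod_i(1-g_i)\ge\sum_ig_i-\sum_{i<j}g_ig_j .$$

Also $\mathbb E\varphi g_i=\mathbb E\varphi_rg\ge\varepsilon\mathbb Eg$. Since $\gamma\to0$,

$$Ln/m\ge\mathbb E\varphi(1-\Pi_n(x))=\mathbb E(\varphi;M_n>x)\ge\varepsilon\gamma-\gamma^2=(2-o(1))Ln/m .$$

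This is a contradiction.

*Necessity.* Suppose that (3) fails. By (10), along a subsequence there are $R$ and $x$ such that $\lambda^R\to\lambda'$ and $\lambda\to\lambda''$, where $\lambda'<\lambda''\le\infty$.

Let $\Gamma$ be the event that $X_{1-k},\dots,X_{n+k}$ does not contain $R$. Divide this string into $\nu=\lfloor(n+2k)/r\rfloor$ consecutive blocks $J_1,\dots,J_\nu$ of length $r$ and a remainder. Let $B_i^R$ be the copy of $B^R$ on $J_i$, and put

$$y_i=\mathbb P\big(\Gamma\setminus(B_1^R\cup\dots\cup B_i^R)\big).$$

The event $B_i^R$ is independent of $\Gamma_{J_i}\setminus(B_1^R\cup\dots\cup B_{i-1}^R)$. Hence Lemma 8(a) gives $y_{i-1}-y_i\le b^R(y_{i-1}+O(\sigma))$. As $\nu b^R=O(n/m)$, it follows that

$$y_\nu\ge(1-b^R)^\nu\,\mathbb P(\Gamma)-o(n/m).$$

The event $\Gamma$ is invariant under permutations of the sample, and $M_n=M_n^R$ on $\Gamma$. Applying Lemma 9 to $D^R$, we obtain

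$$\mathbb E(\Pi_n(x);\Gamma)=\mathbb P(M_n^R\le x,\ \Gamma)\ge y_\nu-o(n/m).$$

Since $\liminf\mathbb P(\Gamma)>0$, Jensen's inequality yields $\mathbb E(\hat G_n(x)\mid\Gamma)\ge e^{-\lambda'}-o(1)$. But $G_P(x)\to e^{-\lambda''}<e^{-\lambda'}$. Thus $\hat G_n$ is not consistent at $P$. □

**Proof of Theorem 2.** Let $P(T)=O(1/n)$ and $Q=P(\,\cdot\mid S\setminus T)$. Regard $T$ as a rare pattern with $d=1$. We first show that, under (2),

$$\|G_Q-G_P^T\|\to0. \tag{12}$$

Replace each $X_i\in T$ by an independent draw from $Q$. The new sequence is i.i.d. with distribution $Q$, and the untainted windows are unchanged. Hence $G_Q\le G_P^T$.

Conversely, $G_Q=G_Q^T$ and $Q^r\le(1+o(1))P^r$. So the value of $\lambda^T$ under $Q$ is at most $1+o(1)$ times its value under $P$, and (10) gives $G_Q\ge G_P^T-o(1)$. This proves (12). The convergence is uniform over all $P$ and $T$ with $nP(T)$ bounded by a given constant.

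(a) When $mk=o(n^2)$, only patterns with $d=1$ matter in (3). By (12), condition (ii) is therefore equivalent to (3), and hence to (iii). Inequality (1) shows that (i) implies (ii). Finally, $Q^n\le O(1)P^n$ for a trimming $Q$, so (ii) and (iii) together imply that $\hat G_n$ is consistent at $Q$. This gives (i).

(b) Clearly (iii) implies (i), and (i) implies (ii) by (1). Assume (ii). Adjacency is an equivalence relation, so both (ii) and the hypothesis of (b) pass from $P$ to every adjacent distribution. It therefore suffices to prove (3) at $P$. If $mk=o(n^2)$, this follows from (a).

Suppose that the jumps of $G_P$ tend to zero, and that $G_P^R(x)\ge G_P(x)+\alpha$ along a subsequence for some $\alpha>0$. If $G_P(x)<\alpha/4$, increase $x$ until $G_P(x)\in[\alpha/4;\alpha/2]$. In either case $G_P(x)\ge\alpha/4$ and $G_P^R(x)\ge G_P(x)+\alpha/2$. By (10), $\lambda$ is bounded away from zero and infinity, and $b-b^R\ge cb$ for some $c>0$.

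On $B\setminus B^R$, either the block contains $R$, or a window within its first or last $2k$ terms lies in $D$. By (9), the second possibility has probability $o(b)$. Thus Lemma 8(b) applies to $B$. It gives an adjacent $Q$ under which $\lambda$ is larger by a constant factor. By (10), this contradicts (ii). □

For a pattern $T\subset S$ and a level $x$, introduce two events:

- $H_t$: $X_t\in T$, and $Y_s>x$ for some window $s$ whose neighbourhood includes position $t$;
- $H_s'$: $Y_s>x$, and the window $s$ is untainted.

The event $H_t$ depends only on the $X_i$ with $|i-t|<2k$. Clearly

$$G_P^T(x)-G_P(x)\le(m+2k)\,\mathbb P(H_0). \tag{13}$$

**Proof of Theorem 3.** Suppose that $\hat G_n$ is not consistent at some $P\in\mathcal P$. By Theorem 1 and the remark after it, there are constants $C,\alpha>0$, integers $n_i\uparrow\infty$, sets $T_i$ and levels $x_i$ such that

$$P(T_i)\le C/n_i,\qquad G_P^{T_i}(x_i)-G_P(x_i)\ge2\alpha\quad\text{at }n=n_i.$$

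Pass to a subsequence for which

$$\sum_iP(T_i)\le\eta:=\min\{1/2,\ \alpha/(16kC)\},\qquad n_i\sum_{l>i}P(T_l)\to0 .$$

Replacing $T_i$ by $T_i\setminus\bigcup_{l>i}T_l$ changes $G_P^{T_i}$ by $o(1)$. So we may assume that the $T_i$ are disjoint, with $\alpha$ in place of $2\alpha$.

For $\omega\in\{0,1\}^{\mathbb N}$, let $P_\omega\in\mathcal P$ be $P$ conditioned on the complement of $\bigcup_{\omega_l=1}T_l$. Fix a large $i$ and write $n,T,x$ for $n_i,T_i,x_i$. Let $Q=P_\omega$, where $\omega_i=0$. All the estimates below are uniform in $\omega$.

By (13), $\mathbb P_P(H_0)\ge\alpha/(2n)$. The events $H'_s$ at mutual distances of at least $3k$ are independent, and $G_P^T(x)\ge\alpha$. Hence $\mathbb P_P(H_0')\le C_1/n$ for a constant $C_1$. Since $T$ is disjoint from the deleted set, passing to $Q$ gives

$$Q(T)\le\frac{2C}n,\qquad\mathbb P_Q(H_0')\le\frac{2^{3k}C_1}n,\qquad\mathbb P_Q(H_0)\ge\mathbb P_P(H_0)-4k\eta P(T)\ge\frac\alpha{4n}.$$

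Under $Q$ we thus have $\lambda^T\le2^{3k}C_1$. The event $H_t$ implies $B$ for $2k\le t\le r-2k$. The events $\{X_t\in T\}$ and $H_s'$ are either disjoint or independent. Bonferroni's inequality therefore gives

$$\mathbb P_Q(B\setminus B^T)\ge(r-4k)\,\mathbb P_Q(H_0)-r^2Q(T)^2-r^2Q(T)\,\mathbb P_Q(H_0').$$

Consequently $\lambda-\lambda^T\ge\alpha/4-o(1)$ under $Q$.

Let $Q'=Q(\,\cdot\mid S\setminus T)$. This is $P_{\omega'}$, where $\omega'$ differs from $\omega$ only in the $i$-th place. By (10) and (12), $\|G_{Q'}-G_Q\|\ge\beta$ for a constant $\beta>0$. Put $L_i(\omega)=\mathbb E_{P_\omega}\|\tilde G_{n_i}-G_{P_\omega}\|$, which is continuous in $\omega$. By (1),

$$L_i(\omega)+L_i(\omega')\ge(\beta/2)(1-2C/n)^n\ge2c,\qquad c=\beta e^{-2C}/8 .$$

If the coordinates of $\omega$ are independent fair bits, then the mean of $L_i$ is at least $c$ for all large $i$. By Fatou's lemma, $\limsup_iL_i(\omega)\ge c$ for some $\omega$. □

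**Proof of Theorem 4.** Here $B$ also denotes the event $\{(X_1,\dots,X_k)\in B\}$.

Assume (4). Apply Lemma 7 with $\ell=r=k$, $K>A$ and $\varphi=\operatorname{sign}(U_n-p)$. Take for $W$ the set of strings in $B$ that do not contain the resulting pattern. By symmetry, (4) and (5),

$$\mathbb E|U_n-p|=\mathbb E(\varphi_k-\varphi_0;B)\le\varepsilon p+2\,\mathbb P(B,\ |\varphi_k-\varphi_0|>\varepsilon)=(\varepsilon+o(1))p .$$

Since $\varepsilon$ is arbitrary, $U_n/p\to1$ in probability.

Now suppose that the probability in (4) is at least $c>0$ along a subsequence. Let $\Gamma$ be the event that the sample does not contain $R$. By Lemma 8(a) with $J=\{1,\dots,k\}$,

$$\mathbb E(U_n;\Gamma)=\mathbb P(B\cap\Gamma)\le(1-c)p\,\mathbb P(\Gamma_J)=(1-c+o(1))p\,\mathbb P(\Gamma).$$

As $\liminf\mathbb P(\Gamma)>0$, the ratio $U_n/p$ does not tend to one in probability. Lemma 8(b), with $k$ in place of $r$, gives the second assertion.

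Finally, suppose that $\tilde p_n$ has the stated property. If $Q$ is adjacent to $P$, then $d_{TV}(P^n,Q^n)$ is bounded away from one. Hence the events $\{|\tilde p_n/p-1|<\varepsilon\}$ and $\{|\tilde p_n/Q^k(B)-1|<\varepsilon\}$ eventually intersect, for each $\varepsilon>0$. Thus $Q^k(B)/p\to1$ for every adjacent $Q$. In particular, $Q^k(B)\ge(k/n)^{A+1}$. The second assertion, applied at $Q$, shows that (4) holds at $Q$, and the first assertion finishes the proof. □

**Proof of Corollary 6.** Since $mk=o(n^2)$, we need only check (3) for sets $T$ with $P(T)=O(1/n)$. Suppose that $G_P^T(x)\ge\alpha>0$ along a subsequence. We must show that $G_P^T(x)-G_P(x)\to0$.

Let $z$ be the right endpoint of $P$. Let $E$ be the event that $Y_s>x$ for some $-2k<s\le k$, and let $E^*$ be the same event with $X_0$ replaced by $z$. By (13), $G_P^T(x)-G_P(x)=O(\mathbb P(E^*))$.

Each of $\lfloor m/6k\rfloor$ disjoint segments carries an untainted window with $Y_s>x$ with probability at least $\mathbb P(E)-6kP(T)$. Since $G_P^T(x)\ge\alpha$, it follows that $\mathbb P(E)\to0$.

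If $P\{z\}>0$, then $\mathbb P(E^*)\le\mathbb P(E)/P\{z\}\to0$.

Otherwise fix $\varepsilon>0$. Suppose that $E^*$ occurs and that $X_{-1},X_1<z-2\varepsilon$. As $k\ge2$, every window that includes position $0$ also includes position $-1$ or $1$. So $E$ occurs after $X_{-1},X_0,X_1$ are replaced by any values in $(z-\varepsilon;z]$. Therefore

$$\mathbb P(E)\ge\mathbb P(X_0>z-\varepsilon)^3\big(\mathbb P(E^*)-2\,\mathbb P(X_0\ge z-2\varepsilon)\big).$$

Letting $n\to\infty$ and then $\varepsilon\to0$, we get $\mathbb P(E^*)\to0$. □

**Verification of Example 1.** Since $G_P$ is continuous and $G_P^R$ is monotone, it suffices to check (3) at levels $x=-\varepsilon$ where $G_P(x)$ is bounded away from $0$ and $1$. At such levels $\mathbb P(Y_1>x)\asymp\varepsilon^{k-1}\asymp1/m$.

Given $Y_1>x$, any $j$ variables in the neighbourhood of the first window have a joint density of order at most $\varepsilon^{1-\min(j,k)}$. Hence the probability that $R_j$ taints some window with $Y_i>x$ is

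$$O\big(n^{-j}m^{(\min(j,k)-1)/(k-1)}\big).$$

This tends to zero for every $j$ if $m=o(n^k)$, and for every $j<k$ if $m=n^k$. If $m\ge cn^k$ along a subsequence, then $R_k=\{h>x\}$ is a rare pattern and $G_P^R(x)=1$, so (3) fails. The statement about trimmings follows from (12). □
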